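# Learning Distributionally Robust Individualized Treatment Rules by Randomizing Between Two Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributionally robust individualized treatment rule maximizes, within a restricted class, the worst-case value over covariate distributions near the training distribution. This value is nonlinear in the conditional treatment effect (CTE), so regret bounds normally inherit the slow convergence of a CTE estimate. We show that a coin flip can remove this dependence.

Consider a randomized trial with bounded outcomes, a CTE whose distribution has a bounded density, and a $\chi^2$ uncertainty set of fixed radius. Let the class have VC dimension $V$ and contain the constant rules. Suppose that a CTE estimate from separate data has uniform error below a small fixed constant. We construct two rules in the class such that choosing between them at random comes within $O\{(V\log n/n)^{3/5}\}$ of the best worst-case value of any single rule in the class. The CTE estimate need not converge.

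For linear rules, the exponent $3/5$ is minimax optimal among all mixtures of rules in the class. Both the randomization and the $\chi^2$ set are needed. If the output is a single linear rule, or if the uncertainty set has any other power order, a fixed CTE error causes a worst-case regret that does not vanish with $n$.

## 1 Introduction

An individualized treatment rule (ITR) recommends a treatment from a patient's covariates. Rules meant for practice are usually taken from a simple class, such as linear scores or shallow trees. In a randomized trial, the best rule in a class of VC dimension $V$ can be learned with regret of order $\sqrt{V/n}$, without modeling the conditional treatment effect (CTE) (Kitagawa and Tetenov, 2018). Doubly robust scores extend this guarantee to observational data (Athey and Wager, 2021).

The best simple rule depends on the covariate distribution, which often changes between a trial and its application. Mo, Qi and Liu (2021) therefore proposed the distributionally robust ITR (DR-ITR). It maximizes the worst-case value over covariate distributions whose density ratio has $L^k$ norm at most $c$. Their main numerical studies use $k=2$, which gives a $\chi^2$ ball. Their method plugs in an estimate $\widehat C$ of the CTE $C$, and their regret bound contains a term proportional to $\|\widehat C-C\|_\infty$. They identify this dependence as a limitation and suggest looking for a way around it.

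The difficulty comes from restricting the shift to the covariates. When the joint distribution may shift, root-$n$ regret is available (Kallus et al., 2022). When only the covariates shift, the objective is a nonlinear functional of a regression function. Duchi, Hashimoto and Namkoong (2023) obtain dimension-dependent rates for such objectives and prove a hardness result. Debiasing reduces the effect of the regression error but still requires it to converge at a rate (Jeong and Namkoong, 2020; Kallus, 2023). Even for strongly convex problems, the general theory of orthogonal learning leaves a fourth power of that error (Foster and Syrgkanis, 2023). See Mandal (2026) for recent work with observational data.

In this paper, we ask whether the worst-case value of the DR-ITR can be attained at a parametric rate with no rate condition on $\widehat C$. We allow the output to be two rules from the class, with a fair coin deciding where they disagree. We assume bounded outcomes, known treatment probabilities and a bounded density for $C(X)$. There are three findings.

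1. For $k=2$, the regret is $O\{(V\log n/n)^{3/5}\}$ once $\|\widehat C-C\|_\infty$ is below a constant that does not depend on the dimension. In particular, this rate holds over every Hölder class, however small its exponent.
2. For linear rules, no mixture of rules in the class improves the exponent $3/5$. Without robustness, the exponent is only $1/2$ under the same assumptions.
3. For linear rules and a CTE error of size $\varepsilon$, a procedure returning a single rule has worst-case regret at least of order $\varepsilon^2$ when $k<\infty$. For every $k\ne2$, a power of $\varepsilon$ remains even when mixtures are allowed.

Several earlier ideas enter the construction. Delage, Kuhn and Wiesemann (2019) study when randomization improves a robust objective. Combining two candidates to exploit curvature comes from aggregation (Audibert, 2007; Mendelson, 2019). Our sampling analysis is closest to work on abstention (Bousquet and Zhivotovskiy, 2021; Sawarni et al., 2025), where a known reward for abstaining gives fast rates. In our problem the reward comes from the uncertainty set and depends on the unknown CTE. The main observation is that, for $k=2$, it exceeds the plug-in bias at every covariate value where that bias is nonzero. Our lower bounds use the structure-agnostic formulation of Balakrishnan, Kennedy and Wasserman (2023).

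Section 2 describes the method. Section 3 states the upper and lower bounds, and Section 4 discusses their limitations. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 The DR-Value of a Randomized Rule

We observe $n$ independent copies of $(X,A,Y)\sim\mathbb P$, with treatment $A\in\{\pm1\}$. The CTE is $C(x)=\mathbb E[Y(1)-Y(-1)\mid X=x]$. For $c>1$ and $1<k\le\infty$, the uncertainty set is
$$
\mathcal P_c^k=\{\mathbb Q:\ d\mathbb Q/d\mathbb P=w(X),\ \|w\|_{L^k(\mathbb P)}\le c\}.
$$

A *randomized rule* is a function $\pi:\mathcal X\to[-1,1]$. It assigns treatment $+1$ with probability $\{1+\pi(x)\}/2$, using independent randomness. Its *DR-value* is
$$
\mathcal V(\pi)=\inf_{\mathbb Q\in\mathcal P_c^k}\mathbb E_{\mathbb Q}[C(X)\pi(X)].
$$
For $\{\pm1\}$-valued rules, this is the criterion of Mo, Qi and Liu (2021). We usually omit the argument $X$.

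Let $\mathcal D$ be a class of $\{\pm1\}$-valued rules. A *lottery* is a convex combination of members of $\mathcal D$. A *fair lottery* has the form $(d_1+d_2)/2$. Regret is measured against the population DR-ITR:
$$
\operatorname{Reg}(\pi)=\sup_{d\in\mathcal D}\mathcal V(d)-\mathcal V(\pi).
$$
This quantity can be negative for a randomized rule. We write $\operatorname{Reg}_+$ for its positive part.

The method uses a pilot estimate $\widehat C$ and an observable score $\Gamma$. Define the bias of the score by
$$
\tau=\mathbb E\big|\mathbb E(\Gamma\mid X)-C(X)\big|.
$$
In a randomized trial, $\Gamma=AY/\mathbb P(A\mid X)$ has $\tau=0$. In an observational study, one can use an augmented inverse probability weighted score. The pilot and any fitted functions inside $\Gamma$ come from separate data and are treated as fixed.

### 2.2 Dual Representation

Put $r=k/(k-1)$, with $r=1$ when $k=\infty$, and let $\phi(z)=z_+^r$. For a random variable $T$, define
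$$
\Psi(T,a)=a-c\,\|(a-T)_+\|_r .
$$
The dual formula of Duchi and Namkoong (2021), in the form of equation (9) of Mo, Qi and Liu (2021), gives
$$
\mathcal V(\pi)=\max_{a\in\mathbb R}\Psi(C\pi,a). \tag{1}
$$
We call a maximizer a *threshold*.

For $r>1$ and $a>0$, set
$$
b_a(u)=\frac{\phi(a+u)-\phi(a-u)}{2\phi'(a)},\qquad h_a(u)=b_a(u)-u,
$$
$$
g_a(u)=\frac{\phi(a+u)+\phi(a-u)-2\phi(a)}{2\phi'(a)}.
$$
Let $\pi=(d_1+d_2)/2$ and let $d$ be deterministic. Checking the three values $\pi\in\{-1,0,1\}$ shows that
$$
\frac{\mathbb E\phi(a-C\pi)-\mathbb E\phi(a-Cd)}{\phi'(a)}
=\mathbb E[b_a(C)(d-\pi)]-\mathbb E[g_a(C)\mathbf 1(d_1\ne d_2)]. \tag{2}
$$

At a fixed threshold, deterministic rules are thus ranked by a classification problem with weight $C+h_a(C)$. The score estimates the linear part $C$ directly. Only the nonlinear part $h_a(C)$ requires a pilot. A fair lottery earns the additional reward $g_a(C)\ge0$ where its two rules disagree.

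**Remark 1.** The smooth relaxation of Mo, Qi and Liu (2021) also introduces a random sign. It averages the dual losses of the two treatments, which amounts to letting the testing distribution depend on that sign. The reward $g_a$ then disappears. Under covariate shift, the density ratio depends on $X$ alone.

### 2.3 An Illustrative Example

Take $k=2$ and consider a patient with $|C|=u$. The dual losses are as follows.

| Decision | Dual loss |
|---|---|
| Better treatment | $(a-u)_+^2$ |
| Worse treatment | $(a+u)^2$ |
| Fair coin | $a^2$ |

If $u\le a$, the first two losses differ by $4au$, which is linear in $u$. Such patients can be handled with the score alone. This cancellation is related to the observation of Hu et al. (2018) that divergence-based robustness does not change the ranking of classifiers under the zero-one loss.

If $u>a$, the difference is nonlinear and the pilot introduces bias. For these patients, however, the coin improves on the average of the two losses by at least $a^2$. A sufficiently small constant bias is therefore affordable.

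For other finite $k$, the nonlinear part does not vanish near $u=0$. The pilot then causes bias in a region where it cannot confirm that the reward is large enough.

### 2.4 Implementation

Let $k<\infty$, let $B$ bound the density of $C(X)$, and let $V$ be the VC dimension of $\mathcal D$. Define
$$
\underline a=\frac{c^{-r}}{16B},\qquad \overline a=\frac{c+1}{c-1},\qquad I=[\underline a,\overline a].
$$
The procedure uses a pilot tolerance $\varepsilon$, an error probability $\delta$, and constants $\sigma,\gamma>0$ and $\Lambda\ge0$. We take $\Lambda=0$ when $k=2$. Put
$$
\lambda=\frac{V\log(en)+\log(1/\delta)}{n},\qquad \nu=\lambda^{1/5}+\Lambda\varepsilon^{3/2},
$$
$$
G(x)=\gamma\big\{\nu^2+\widehat C(x)^2\,\mathbf 1(|\widehat C(x)|>2\varepsilon)\big\}.
$$
The function $G$ is a conservative substitute for the unknown reward. Write $\mathbb E_n$ for the sample average, and let
$$
\Psi_n(\pi,a)=a-c\{\mathbb E_n\phi(a-\widehat C\pi)\}^{1/r},\qquad
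\mathcal V_n(\pi)=\max_{-1\le a\le\overline a}\Psi_n(\pi,a).
$$

1. Compute the plug-in DR-ITR $(\tilde d,\tilde a)$ by maximizing $\Psi_n$ over $\mathcal D\times[-1,\overline a]$.
2. If some $\pi\in\{0\}\cup\{(\tilde d+d)/2:d\in\mathcal D\}$ satisfies $\mathcal V_n(\pi)\ge\mathcal V_n(\tilde d)+2\sigma$, return $\widehat\pi=\pi$.
3. Otherwise, let $\widehat a$ be the point of $I$ nearest to $\tilde a$. Set $W=\Gamma+h_{\widehat a}(\widehat C)$ and compute
$$d_1\in\arg\max_{d\in\mathcal D}\mathbb E_n[Wd].$$
4. Compute
$$d_2\in\arg\max_{d\in\mathcal D}\mathbb E_n[Wd+G\,\mathbf 1(d\ne d_1)],$$
and return $\widehat\pi=(d_1+d_2)/2$.

Steps 3 and 4 are weighted classification problems, with weights $W$ and $W-Gd_1/2$. Steps 1 and 2 combine weighted classification with a search over the scalar $a$. We analyze exact maximizers and assume the usual measurability conditions.

## 3 Theoretical Properties

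We make the following assumptions.

**Assumption 1 (Boundedness).** The quantities $|C|$, $|\widehat C|$ and $|\Gamma|$ are at most $1$.

**Assumption 2 (Diffuse Property).** The distribution of $C(X)$ has a Lebesgue density bounded by $B$.

**Assumption 3 (ITR Class).** The class $\mathcal D$ has finite VC dimension $V$ and contains both constant rules.

With bounded outcomes and strict overlap, Assumption 1 follows by rescaling and clipping the pilot. Assumption 2 is the diffuse property used by Mo, Qi and Liu (2021). We do not assume that $\operatorname{sign}(C)$ belongs to $\mathcal D$, or that the DR-ITR is unique.

**Theorem 1 (Regret Bound).** *Fix $c>1$, $1<k<\infty$ and $B$. There are constants $\varepsilon_0,K>0$ and a choice of $(\sigma,\gamma,\Lambda)$, all depending only on $(c,k,B)$, with the following property. Under Assumptions 1–3, for $0\le\varepsilon\le\varepsilon_0$ and $0<\delta<1$, the fair lottery $\widehat\pi$ satisfies*
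$$
\operatorname{Reg}(\widehat\pi)\le K\Big\{\lambda^{3/5}+\mathbb P(|\widehat C-C|>\varepsilon)+\tau+\varepsilon^{9/2}\mathbf 1(k\ne2)\Big\}
$$
*with probability at least $1-\delta$.*

For $k=2$, we can always take $\varepsilon=\varepsilon_0$. The pilot then enters only through the fraction of patients for whom its error exceeds a fixed constant. By Markov's inequality, this fraction is at most $(\|\widehat C-C\|_q/\varepsilon_0)^q$ for every $q\ge1$.

**Corollary 2.** *Let $k=2$ and $\tau=0$, and suppose Assumptions 1–3 hold.*

*(I) If $\|\widehat C-C\|_\infty\le\varepsilon_0$ with probability tending to one, then*
$$\operatorname{Reg}_+(\widehat\pi)=O_{\mathbb P}\{(V\log n/n)^{3/5}\}.$$

*(II) Suppose that $\mathcal X$ has a known partition into $M$ cells, on each of which $C$ varies by at most $\varepsilon_0/2$. Let $\widehat C$ be the cell averages of $\Gamma$ in a separate sample of size $n$. Then*
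$$
\mathbb E\operatorname{Reg}_+(\widehat\pi)\le K'\Big[\Big\{\frac{V\log(en)}n\Big\}^{3/5}+\frac Mn\Big],
$$
*where $K'$ depends only on $(c,B)$.*

Part (I) covers every uniformly consistent pilot, however slowly it converges. Part (II) covers every Hölder ball on a cube, with $M$ independent of $n$ and no further condition on the covariate distribution.

We next turn to lower bounds. Let $\mathcal M(\varepsilon,\beta)$ consist of the pairs $(\mathbb P,\widehat C)$ with the following properties:

- $X\in\mathbb R^p$, treatment is assigned by a fair coin, and $\Gamma=2AY$;
- Assumptions 1 and 2 hold;
- $\mathbb P(|\widehat C-C|>\varepsilon)\le\beta$.

A procedure receives $\widehat C$ and $n$ observations. It may also know the covariate distribution. Its *risk* is the supremum of $\mathbb E\operatorname{Reg}_+$ over $\mathcal M(\varepsilon,\beta)$.

**Theorem 3 (Lower Bounds).** *Fix $c>1$ and $1<k\le\infty$, and let $\mathcal D$ be the class of linear rules with an intercept. There are $B_0,\kappa>0$, depending only on $(c,k)$, such that the following hold for $B\ge B_0$, $n\ge p\ge2$, $0<\varepsilon\le1$ and $0\le\beta\le1$.*

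*(I) If $k=2$ and $\varepsilon\ge(p/n)^{2/5}$, every procedure returning a lottery has risk at least $\kappa\{(p/n)^{3/5}+\beta\}$.*

*(II) If $k<\infty$, every procedure returning a member of $\mathcal D$ has risk at least $\kappa\{\varepsilon^2+\min(\varepsilon,\sqrt{p/n})\}$.*

*(III) If $k\notin\{2,\infty\}$, every procedure returning an arbitrary randomized rule has risk at least $\kappa\varepsilon^{11/2}$.*

*(IV) If $k=\infty$, every procedure returning a lottery has risk at least $\kappa\varepsilon^3$.*

Suppose $k=2$, $B\ge B_0$ and $(p/n)^{2/5}\le\varepsilon\le\varepsilon_0$. Theorems 1 and 3 show that the minimax risk of lotteries of linear rules is
$$
(p/n)^{3/5}+\beta,
$$
up to constants and a factor $(\log n)^{3/5}$ on the first term. They also show that $k=2$ is the only order for which lotteries have vanishing risk under a small fixed pilot error.

**Remark 2 (Comparison with the Standard ITR).** At $c=1$, the value is linear in the rule and randomization earns no reward. The proof of Theorem 3 then gives a lower bound of order $\min(\varepsilon,\sqrt{p/n})$, even for lotteries. For a fixed small pilot error, the robust benchmark can therefore be approached at a faster rate than the standard one.

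**Remark 3 (Calibration).** On each testing distribution, the value of a fair lottery is the average of the values of its two rules. Hence, for every $\mathbb Q\in\mathcal P_c^k$, at least one of them has value at least $\mathcal V(\widehat\pi)$. A calibrating trial of size $m$ from $\mathbb Q$, with bounded scores, can select between the two at an expected cost of $O(m^{-1/2})$. The deployed rule is then deterministic.

## 4 Discussion

Under a $\chi^2$ covariate shift, matching the worst-case value of the DR-ITR requires only a coarse picture of the CTE. Where the effect is small, the comparison between rules is exactly linear. Where it is large, randomization pays for the error of the pilot.

Our benchmark is the best deterministic rule in the class, as in the original DR-ITR problem. We make no claim about matching the best lottery. The tuning constants depend on $B$, and one of them comes from a compactness argument, so a practical choice needs further work. The logarithmic factor in Theorem 1 may be removable. For finite $k\ne2$, the exact power of the pilot error lies between $9/2$ and $11/2$ and remains open.

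## Supplementary Material

In Sections S.1–S.3, $r>1$, and $K$ denotes a constant depending only on $(c,k,B)$ that may change between occurrences.

### S.1 Auxiliary Lemmas

Suppose $|T|\le1$. Then $\Psi(T,-1)=-1$ and $\Psi(T,a)\le a$. For $a\ge1$, we also have $\Psi(T,a)\le a-c(a-1)$. Thus every threshold lies in $[-1,\overline a]$. For any deterministic rule $d$, the variable $Cd$ has density at most $2B$.

**Lemma S.1.** *If $|T|\le1$ has density at most $2B$ and $a$ is a threshold of $T$, then $c\|(a-T)_+\|_r\ge2\underline a$. Consequently, $a\ge\Psi(T,a)+2\underline a$.*

*Proof.* For $t>0$, the triangle inequality gives
$$
0\ge\Psi(T,a+t)-\Psi(T,a)\ge t-ct\,\mathbb P(T<a+t)^{1/r}.
$$
Therefore $\mathbb P(T\le a)\ge q:=c^{-r}$. The density bound yields $\mathbb P\{T\le a-q/(4B)\}\ge q/2$. Hence
$$
c\|(a-T)_+\|_r\ge c\,\frac q{4B}\Big(\frac q2\Big)^{1/r}\ge\frac q{8B}=2\underline a. \qquad\blacksquare
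$$

The next lemma explains Step 2. If mixing two good rules gains little, their thresholds nearly agree.

**Lemma S.2.** *For each $\varrho>0$, there is $s>0$, depending only on $(c,k,B,\varrho)$, with the following property. Suppose $|T_1|=|T_2|\le1$, each $T_i$ has density at most $2B$, and $a_1,a_2\in[-1,\overline a]$. If*
$$
\Psi(T_i,a_i)\ge\max_a\Psi\Big(\frac{T_1+T_2}2,a\Big)-s,\qquad i=1,2,
$$
*then $|a_1-a_2|\le\varrho$.*

*Proof.* Otherwise, take counterexamples with $s\to0$. Pass to a subsequence along which the laws of $(T_1,T_2)$ and the pairs $(a_1,a_2)$ converge. The density bounds and the identity $|T_1|=|T_2|$ persist in the limit. By continuity, the limit satisfies the hypothesis with $s=0$, and $a_1\ne a_2$.

Write $\bar T=(T_1+T_2)/2$. Since $\Psi$ is jointly concave,
$$
\max_a\Psi(\bar T,a)\ge\frac12\sum_i\max_a\Psi(T_i,a)\ge\frac12\sum_i\Psi(T_i,a_i)\ge\max_a\Psi(\bar T,a).
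$$
So each $a_i$ is a threshold of $T_i$. By Lemma S.1, $u_i=(a_i-T_i)_+$ is nonzero. Moreover,
$$
\max_a\Psi(\bar T,a)\ge\frac{a_1+a_2}2-\frac c2\|u_1+u_2\|_r\ge\frac12\sum_i\Psi(T_i,a_i),
$$
so equality holds in Minkowski's inequality. Thus $u_1=tu_2$ for some $t>0$.

On the event $\{u_1>0\}$, which has positive probability,
$$
a_1-ta_2=T_1-tT_2\in\{(1-t)T_1,\ (1+t)T_1\}.
$$
Since $T_1$ has no atoms, this forces $t=1$ and $a_1=a_2$, a contradiction. $\blacksquare$

**Lemma S.3.** *There are $\gamma,K_H>0$ and a continuous function $H$ on $I\times[-1,1]$ such that*
$$
g_a(u)\ge5\gamma u^2,\qquad h_a(u)=u^2H(a,u),\qquad |H(a,u)|\le K_H|u|.
$$
*If $k=2$, then $h_a(u)=\operatorname{sign}(u)(|u|-a)_+^2/(4a)$.*

*Proof.* As $u\to0$, uniformly for $a$ in a compact subset of $(0,\infty)$,
$$
g_a(u)=\frac{r-1}{2a}u^2+O(u^4),\qquad
h_a(u)=\frac{(r-1)(r-2)}{6a^2}u^3+O(|u|^5). \tag{S.1}
$$
Thus $g_a(u)/u^2$ and $h_a(u)/u^3$ extend continuously to $I\times[-1,1]$. The first is positive everywhere, because $\phi$ is convex and strictly convex on $(0,\infty)$. Compactness gives the constants. The formula for $k=2$ follows by expanding the squares. $\blacksquare$

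Let $\mathcal H$ be the family of sets $\{d+d'=j\}$, where $d,d'\in\mathcal D$ and $j\in\{-2,0,2\}$.

**Lemma S.4.** *Let $\{f_a\}$ be fixed functions of an observation, indexed by a bounded interval. Suppose they are uniformly bounded and uniformly Lipschitz in $a$. With probability at least $1-\delta/3$, for all $a$ and all $S\in\mathcal H$,*
$$
|(\mathbb E_n-\mathbb E)[f_a\mathbf 1_S]|\le K\{\sqrt{\lambda\,\mathbb P(S)}+\lambda\}.
$$
*Here $K$ depends only on the interval and the two uniform bounds.*

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a family of events with shatter coefficient $\mathcal S$, it implies that, with probability at least $1-\delta'$, every event $E$ in the family satisfies
$$
|\mathbb P_n(E)-\mathbb P(E)|\le K\{\sqrt{\ell\,\mathbb P(E)}+\ell\},\qquad
\ell=n^{-1}\log\{8\mathcal S(2n)/\delta'\}.
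$$
For fixed $a$, apply it to the events $S\cap\{\pm f_a>t\}$. By Sauer's lemma, $\mathcal S(2n)\le6(2n+1)^{2V+1}$. Integration over $t\ge0$ gives the bound for that $a$. A union bound over a grid of mesh $1/n$, followed by Lipschitz continuity, completes the proof. $\blacksquare$

### S.2 Proof of Theorem 1

**Choice of constants.** Take $\gamma$ and $K_H$ from Lemma S.3. For $k\ne2$, set $\Lambda^2=560K_H/\gamma$. Choose $\varrho>0$ so that $H$ changes by at most $\gamma/32$ when each argument changes by at most $\varrho$. Take $s$ from Lemma S.2, and put
$$
\sigma=\min\Big\{\frac s5,\frac{\underline a}4\Big\},\qquad
\varepsilon_0=\min\Big\{\varrho,\frac{\gamma}{128K_H},\frac{\underline a}3,\frac{\sigma}{3c}\Big\}.
$$

Let $\mathcal B=\{|\widehat C-C|>\varepsilon\}$ and $\beta=\mathbb P(\mathcal B)$. Regret never exceeds $2$. By enlarging $K$, we may therefore assume that $\lambda$ and $\beta$ are below suitable constants.

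Fix a nonrandom $d^*\in\mathcal D$ with $\operatorname{Reg}(d^*)\le\min(\sigma,\lambda)$, and let $a^*$ be a threshold of $Cd^*$. Apply Lemma S.4 to:

- the functions $\phi(a-j\widehat C)$, for $a\in[-1,\overline a]$ and $j\in\{-1,0,1\}$;
- the functions $\{\Gamma+h_a(\widehat C)\}d^*$, for $a\in I$;
- the function $G$.

The three values of $j$ affect only the constant. We work on the resulting event, which has probability at least $1-\delta$.

For every fair lottery $\pi$ and every $a\in[-1,\overline a]$,
$$
|\Psi_n(\pi,a)-\Psi(C\pi,a)|\le K\lambda^{1/(2r)}+c(\varepsilon+2\beta^{1/r})\le\sigma. \tag{S.2}
$$
Here we used $|x^{1/r}-y^{1/r}|\le|x-y|^{1/r}$ and $\|\widehat C-C\|_r\le\varepsilon+2\beta^{1/r}$.

**Locating the threshold.** If the procedure stops at Step 2, then (S.2) gives
$$
\mathcal V(\widehat\pi)\ge\mathcal V_n(\tilde d)+\sigma\ge\sup_{d\in\mathcal D}\mathcal V(d),
$$
so the regret is nonpositive. Assume from now on that it continues.

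Since $\mathcal V_n(0)=0$, we have $\mathcal V_n(\tilde d)>-2\sigma$. Also,
$$
\Psi(C\tilde d,\tilde a)\ge\mathcal V_n(\tilde d)-\sigma,\qquad
\Psi(Cd^*,a^*)\ge\mathcal V_n(\tilde d)-2\sigma,
$$
$$
\mathcal V\{(\tilde d+d^*)/2\}\le\mathcal V_n(\tilde d)+3\sigma.
$$
Lemma S.1 gives $a^*\ge2\underline a-4\sigma\ge\underline a$, so $a^*\in I$. Lemma S.2 gives $|\tilde a-a^*|\le\varrho$. Consequently, $|\widehat a-a^*|\le\varrho$.

**Comparing the bias with the reward.** We claim that, outside $\mathcal B$,
$$
|h_{\widehat a}(\widehat C)-h_{a^*}(C)|\le G/16, \tag{S.3}
$$
$$
g_{a^*}(C)\ge G-\gamma\nu^2\mathbf 1(|C|<\nu). \tag{S.4}
$$

Suppose first that $|\widehat C|>2\varepsilon$. Then $|\widehat C|/2\le|C|\le3|\widehat C|/2$. The left side of (S.3) is at most
$$
\widehat C^2|H(\widehat a,\widehat C)-H(a^*,C)|+|\widehat C^2-C^2|\,K_H|C|
\le\widehat C^2\Big(\frac\gamma{32}+4K_H\varepsilon\Big)\le\frac G{16}.
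$$

Suppose next that $|\widehat C|\le2\varepsilon$, so that $|C|\le3\varepsilon\le\underline a$. If $k=2$, both terms on the left of (S.3) vanish. Otherwise, their difference is at most $35K_H\varepsilon^3\le\gamma\nu^2/16$. This proves (S.3).

In both cases,
$$
G\le\gamma\nu^2+4\gamma C^2\le5\gamma C^2+\gamma\nu^2\mathbf 1(|C|<\nu),
$$
and Lemma S.3 gives (S.4).

**Analysis of Steps 3 and 4.** Define
$$
D(d,d')=\mathbb E[G\mathbf 1(d\ne d')],\qquad D_n(d,d')=\mathbb E_n[G\mathbf 1(d\ne d')],
$$
$$
L(d)=\mathbb E[b_{a^*}(C)(d-d^*)],\qquad L_n(d)=\mathbb E_n[W(d-d^*)].
$$
The function $D$ is a pseudometric, and $D(d,d')\ge\gamma\nu^2\mathbb P(d\ne d')$. For $S=\{d\ne d'\}$, any fixed multiple of the bound in Lemma S.4 is therefore at most $D(d,d')/8+K\lambda/\nu^2$.

Note that $d-d^*=-2d^*\mathbf 1(d\ne d^*)$. By (S.3), with $\widehat a$ held fixed in the expectation,
$$
|\mathbb E[W(d-d^*)]-L(d)|\le\tfrac18D(d,d^*)+K\beta+2\tau.
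$$
Set $z=K(\lambda/\nu^2+\beta+\tau)$, with $K$ large enough. Uniformly over the rules,
$$
|L_n(d)-L(d)|\le\tfrac14D(d,d^*)+z,\qquad |D_n-D|\le\tfrac18D+z. \tag{S.5}
$$

Let $x=D(d_1,d^*)$ and $y=D(d_1,d_2)$. Then $D(d_2,d^*)\le x+y$. Comparing each maximizer with $d^*$ gives
$$
L_n(d_1)\ge0,\qquad
L_n(d_2)\ge D_n(d_1,d^*)-D_n(d_1,d_2)\ge\tfrac78x-\tfrac98y-2z.
$$
By (S.5),
$$
-L(d_1)-L(d_2)\le\tfrac14x+\tfrac14(x+y)-\tfrac78x+\tfrac98y+4z\le\tfrac{11}8y+4z.
$$

By (S.4) and Assumption 2,
$$
\mathbb E[g_{a^*}(C)\mathbf 1(d_1\ne d_2)]\ge y-K(\nu^3+\beta).
$$
Substituting the last two bounds into (2) yields
$$
\frac{\mathbb E\phi(a^*-C\widehat\pi)-\mathbb E\phi(a^*-Cd^*)}{\phi'(a^*)}
\le\tfrac{11}{16}y+2z-y+K(\nu^3+\beta)\le2z+K(\nu^3+\beta).
$$

Lemma S.1 bounds $\mathbb E\phi(a^*-Cd^*)$ away from zero. Concavity of $t\mapsto t^{1/r}$ now gives
$$
\mathcal V(d^*)-\mathcal V(\widehat\pi)\le\Psi(Cd^*,a^*)-\Psi(C\widehat\pi,a^*)
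\le K(\lambda/\nu^2+\nu^3+\beta+\tau).
$$
The definition of $\nu$ and the bound $\operatorname{Reg}(d^*)\le\lambda$ finish the proof. $\blacksquare$

### S.3 Proof of Corollary 2

Apply Theorem 1 conditionally on the pilot, with $\varepsilon=\varepsilon_0$ and $\delta=1/(2n)$. Part (I) is immediate.

For part (II), let cell $j$ have probability $p_j$ and contain $N_j$ pilot observations. Set the estimate to zero in empty cells. Given $N_j$, Hoeffding's inequality shows that the estimate differs from the cell mean of $C$ by more than $\varepsilon_0/2$ with probability at most $2e^{-tN_j}$, where $t=\varepsilon_0^2/8$. Therefore
$$
\mathbb E\beta\le2\sum_{j=1}^Mp_j\exp\{-np_j(1-e^{-t})\}\le\frac{KM}n.
$$
Taking expectations in Theorem 1 proves the claim. $\blacksquare$

### S.4 Proof of Theorem 3

In this section, $K$ and $\kappa$ denote positive constants depending only on $(c,k)$. The model increases with $\varepsilon$. In parts (II)–(IV), we may thus replace $\varepsilon$ by a small constant multiple of itself and assume that it is small.

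#### A common construction

Put $v=p-1$ and $X=(\mathbf e_J,U)$, where $\mathbf e_0=0$ and $\mathbf e_1,\dots,\mathbf e_v$ are the unit vectors of $\mathbb R^v$. Let
$$
\mathbb P(J=0)=1-\mu,\qquad \mathbb P(J=j)=\mu/v\quad(j\ge1),
$$
and let $U$ be independent and uniform on $(0,1)$. Linear rules realize every assignment of treatments to these strata.

Split $(0,1)$ into $N$ equal cells, and let $R$ be the fractional part of $NU$. Draw independent, identically distributed labels for the cells, and write $\xi$ for the label of the cell containing $U$. These labels define a prior over models. The CTE will be a function of $(J,R,\xi)$, and the pilot will depend only on $(J,R)$.

Given $X$, take $\Gamma\in\{\pm1\}$ with mean $C(X)$, and set $Y(\pm1)=\pm\Gamma/2$. On $\{J=0\}$, set $C=\widehat C=\omega(1+R)$.

The uniform law on $[\omega,2\omega]$ has a unique threshold $a_\circ$. This follows from Lemma S.2 when $r>1$. When $r=1$, thresholds are $1/c$-quantiles. Since $a_\circ\ge\omega$ is proportional to $\omega$, we can fix $\omega$ so that $a_\circ\le1/8$.

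Changing a rule to $+1$ on $\{J=0\}$ can only increase its value, so we make this change to every output. The law of $C\pi$ is then within $\mu$ in total variation of the preceding uniform law. By uniform convergence of $\Psi$, there is $\mu_0\in(0,1/4]$ such that, for $\mu\le\mu_0$, every threshold lies in
$$
I_\circ=[a_\circ/2,\,2a_\circ].
$$
For $r=1$, decreasing $\mu_0$ if necessary, the quantile description also gives $|a-a_\circ|\le\mu$.

In each instance below, $C$ is piecewise linear in $R$ on $\{J\ne0\}$, with at most two pieces and slopes at least $\kappa\mu$ in absolute value. Assumption 2 therefore holds with a constant $B_0$, for every realization of the labels.

#### Passing to an ideal experiment

Fix $n$ and let $N\to\infty$. The following approximations hold uniformly over procedures.

First, two observations share a cell with probability at most $n^2/N$. Since $\Gamma$ is binary, the prior mixture of the data distributions is within $n^2/N$ in total variation of independent sampling with regression function $\mathbb E_\xi C$.

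Second, conditional on the data and the procedure's randomness, the labels of unvisited cells remain independent with their prior law. At any point, the distribution function of $C\pi$ is an average of $N$ cell contributions in $[0,1]$. Its expected absolute difference from the version with $\xi$ independent of $X$ is thus at most $N^{-1/2}+n/N$. Integration over $[-1,1]$ bounds the expected Wasserstein distance $W_1$ between the two laws. By (1), the values differ by at most $c(2^{r-1}W_1)^{1/r}$. Up to $o(1)$ in expected regret, we may therefore evaluate the output, and any fixed comparator, with $\xi$ independent of $X$.

Third, within a stratum, a lottery of linear rules has total variation at most $2$ as a function of $U$. Replacing it by its value at each cell midpoint changes it by at most $2/N$ in $L^1$, and hence changes its value by $o(1)$. This replacement preserves $\{\pm1\}$-valued rules. For lotteries, we may thus assume that $\pi(X)$ is independent of $(R,\xi)$ given $J$.

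We work in this ideal experiment and let $N\to\infty$ at the end. Define
$$
f(t)=\mathbb E[\phi(a-tC)\mid J].
$$
For arbitrary randomized rules, condition on $(J,R)$ instead.

Let $a$ be a threshold of the output $\pi$. Let $d$ be constant on each stratum and equal to $+1$ on stratum $0$. Evaluating both rules at $a$ in (1), and using that the dual losses are bounded, gives
$$
\operatorname{Reg}_+(\pi)\ge\kappa\mu\Big(\mathbb E[f(\pi)-f(d)\mid J\ne0]\Big)_+. \tag{S.6}
$$
All bounds on $f$ below hold uniformly over the possible thresholds.

For $r>1$, we will use two facts. By definition,
$$
f(-1)-f(1)=2\phi'(a)\,\mathbb Eb_a(C). \tag{S.7}
$$
If $|C|\le a_\circ/4$, differentiation and the mean value theorem give
$$
|f'(t)+\phi'(a)\,\mathbb EC|\le K\,\mathbb EC^2,\qquad |t|\le1. \tag{S.8}
$$
The expectations in (S.7) and (S.8) use the same conditioning as $f$. It remains to specify $C$ and $\widehat C$ on $\{J\ne0\}$.

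#### The sampling terms in (I) and (II)

For $\theta\in\{\pm1\}^v$ and $0<m\le\min(\varepsilon,1/4)$, set
$$
\widehat C=\mu(2R-1),\qquad C=\widehat C+m\theta_J.
$$
Use the comparator $d=\theta_J$.

The Kullback–Leibler divergence between sample distributions differing in one coordinate of $\theta$ is at most $Kn\mu m^2/v$. If this is at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Averaging over each coordinate of a uniform $\theta$ then gives
$$
\mathbb E[1-\theta_J\pi\mid J\ne0]\ge1/2, \tag{S.9}
$$
where the expectation also averages over $\theta$ and the data.

For (I), take $m=K_1\mu^2$ with $K_1$ sufficiently large. Then take $\mu=\kappa_1(v/n)^{1/5}$ with $\kappa_1$ sufficiently small. These choices meet the conditions on $m$, $\mu$ and the divergence. Equation (S.8) gives
$$
f(t)-f(\theta_J)\ge\kappa m(1-\theta_Jt).
$$
By (S.6) and (S.9), the risk is at least $\kappa\mu m\ge\kappa(p/n)^{3/5}$.

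For (II), take $\mu=\mu_0$ and $m=\kappa_1\min(\varepsilon,\sqrt{v/n})$. The function $b_a$ is odd and satisfies $b_a'\ge1/2$. Since $\widehat C$ is symmetric, (S.7) gives $f(-\theta_J)-f(\theta_J)\ge\kappa m$. Hence the risk of a deterministic output is at least $\kappa m$.

At $c=1$, the regret of a lottery in this last instance equals $\mu m\,\mathbb E[1-\theta_J\pi\mid J\ne0]$, for any fixed $\omega\in(0,1/8]$. This proves Remark 2.

#### The pilot term in (II)

Take $\mu=\mu_0$. Let $\widehat C$, as a function of $R$, be uniform on $[-3/4,-1/2]\cup[1/2,3/4]$. Let $\xi$ be a fair sign. For $\theta\in\{\pm1\}$, define
$$
C=\widehat C+\varepsilon\xi\,\mathbf 1(\theta\widehat C>0).
$$
The two ideal data distributions coincide.

Since $a\le1/4$, we have $b_a''(u)=\phi''(a+u)/\{2\phi'(a)\}\ge\kappa$ on $[3/8,7/8]$. Oddness of $b_a$ therefore gives $\theta\,\mathbb Eb_a(C)\ge\kappa\varepsilon^2$.

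Use the comparator $d=\theta$ on $\{J\ne0\}$. By (S.6) and (S.7), a deterministic output $\widehat d$ has regret at least
$$
\kappa\varepsilon^2\,\mathbb P(\widehat d\ne\theta\mid J\ne0).
$$
The two probabilities sum to one. This completes (II).

#### A two-model bound for randomized rules

The remaining instances each consist of two models with the same pilot and the same function $\mathbb E_\xi C$. Suppose that, for $|t|\le1$ and positive numbers $\alpha,\Delta,\ell$,
$$
\begin{aligned}
\text{Model 0:}\quad&f(t)-f(1)\ge\alpha(1-t),\\
\text{Model 1:}\quad&f(t)-f(-1)\ge\Delta-\ell(1-t).
\end{aligned}
$$
The statistic $u=\mathbb E[1-\pi\mid J\ne0]$ has the same distribution in the two ideal experiments. By (S.6), the sum of their expected regrets is at least
$$
\kappa\mu\inf_{u\ge0}\{\alpha u+(\Delta-\ell u)_+\}
=\kappa\mu\Delta\min(1,\alpha/\ell). \tag{S.10}
$$

**The term $\beta$ in (I).** Assume $\beta>0$ and take $\mu=\min(\beta,\mu_0)$. Set $\widehat C=m(1+R)$ for a small constant $m>0$.

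In Model 0, let $C=\widehat C$. Equation (S.8) permits a constant $\alpha>0$.

In Model 1, let $C=\widehat C+\xi$, where $\xi$ has mean zero and takes the values $-1/2$ and $a_\circ/4$. The formula for $h_a$ at $k=2$ gives $h_a(a_\circ/4)=0$ and $h_a(-1/2)\le-1/16$. Hence $\mathbb Eb_a(C)\le-\kappa$ when $m$ is small enough. By (S.7) and boundedness of $f'$, both $\Delta$ and $\ell$ can be constants.

The pilot is exact outside a set of probability $\mu\le\beta$. Equation (S.10) gives risk at least $\kappa\beta$, completing (I).

**Proof of (III).** Here $f$ is conditional on $(J,R)$. Set
$$
\mu=\kappa_1\varepsilon^{3/2},\qquad \widehat C=m=K_1\mu^2.
$$

In Model 0, let $C=m+\mu(1+R)\xi$, where $\xi$ is a fair sign. For $K_1$ large and $\varepsilon$ small, (S.8) permits $\alpha=\kappa m$.

In Model 1, let $C=m+(\varepsilon/4)(1+R)\xi$. Here $\xi$ takes the values $2$ and $-1$ with probabilities $1/3$ and $2/3$, and its sign is reversed if necessary to make $(r-2)\mathbb E\xi^3<0$. The pilot error is at most $\varepsilon$ in both models.

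By (S.1), in Model 1,
$$
\mathbb Eb_a(C)\le m-\kappa\varepsilon^3+K(m\varepsilon^2+\varepsilon^5).
$$
For small $\kappa_1$ and $\varepsilon$, the right side is at most $-\kappa\varepsilon^3/2$. Thus (S.7) permits $\Delta=\kappa\varepsilon^3$, and (S.8) permits $\ell=K\varepsilon^2$. Equation (S.10) gives risk at least
$$
\kappa\,\varepsilon^{3/2}\cdot\varepsilon^3\cdot\varepsilon=\kappa\varepsilon^{11/2}.
$$

**Proof of (IV).** Take $\mu=\varepsilon/8$, so that $|a-a_\circ|\le\varepsilon/8$. Let $S$, as a function of $R$, be uniform on
$$
\{t:\ a_\circ-\varepsilon/2\le|t|\le a_\circ-\varepsilon/4\}.
$$
Set $m=\varepsilon/100$ and $\widehat C=S+m$.

In Model 0, let $C=\widehat C$. Then $|C|<a$, so $f(t)=a-tm$ and we can take $\alpha=m$.

In Model 1, let $C=\widehat C+\varepsilon\xi\mathbf 1(S>0)$, where $\xi$ is a fair sign. We still have $C>-a$, so $f(-1)=a+m$. With conditional probability $1/4$, we have $C-a\ge3\varepsilon/8$. Therefore
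$$
f(1)=a-m+\mathbb E(C-a)_+\ge a-m+3\varepsilon/32.
$$
Since $f$ is $1$-Lipschitz, we can take $\Delta=\varepsilon/16$ and $\ell=1$. Equation (S.10) gives risk at least $\kappa\varepsilon^3$. $\blacksquare$
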